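# Augmenting Functions That Exclude Infeasible Limit Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the optimality conditions of augmented Lagrangian problems usually assume that the limit point is feasible. We determine when a finite, possibly nonconvex augmenting function can be chosen so that this is automatic. Consider a feasible program with locally Lipschitz semialgebraic constraints on a closed semialgebraic set, the inequality constraint functions being bounded below. Limits of local minimizers can be forced to be feasible, for all locally Lipschitz objectives, if and only if no nonempty open set of infeasible points attains a closed set of constraint perturbations. For feasible equality constraints given by a proper polynomial map, we also characterize when a smooth augmenting function does the same for points satisfying second-order necessary conditions. Feasible complex polynomial systems always pass the first test. Feasible pairs of real quadratic equations with a positive definite combination pass both. Three such equations can fail both.

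**Key words:** augmented Lagrangian, generalized augmenting function, infeasible local minimizer, second-order condition, semialgebraic map

## 1. Introduction

Rockafellar [17] removed the duality gap of nonconvex programs by means of a quadratic augmenting function. Convex augmenting functions were treated in [18], and Huang and Yang [12] dropped convexity. In [13], Huang and Yang studied zero duality gaps for these generalized augmenting functions. They also proved, for two classes of convex augmenting functions, that second-order necessary conditions of the augmented Lagrangian problems pass to the limit. Later work weakened the constraint qualification and refined the limiting conditions (see, e.g., [2, 15]).

The convergence theorems of [13] assume that the limit point is feasible. In general, one only knows that it is stationary for a measure of infeasibility [1]. Infeasible local minimizers of penalty functions are traditionally excluded by the extended Mangasarian–Fromovitz condition [9] or, more generally, by a lower bound on the slope of the penalty term ([10], Theorem 2). These are hypotheses on a penalty term given in advance. Taking a fractional power of a penalty term can restore exactness [19], but leaves the local minimizers of that term unchanged.

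The class of augmenting functions in [12, 13] is very large, which suggests the following question. *For which constraints can the augmenting function be chosen so that limit points are always feasible?* The difficulty is that an augmenting function sees only the residual of the constraints. It must provide descent simultaneously at all points that have the same residual.

We have not found this question in the literature. Apart from [9, 10], the closest work is that of Levin, Kileel and Boumal [14]. They characterize the maps whose composition with *every* outer function creates no new local minimizers. Here the outer function is to be constructed, and the map need not have their property.

In Section 2, we answer the question for local minimizers and semialgebraic constraints, under assumption (A) below. There is a single, purely topological obstruction. When it is absent, some augmenting function satisfies on every bounded set the kind of slope bound that [10] assumes. In Section 3, we answer the question for smooth augmenting functions, second-order points and proper polynomial equality constraints. There the obstruction is expressed through the quadratic augmented Lagrangian alone. No constraint qualification is used in either characterization. Both are existence results, and we do not claim that the augmenting functions can be computed efficiently.

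## 2. Feasibility of Local Minimizers

Consider the constrained program

$$\text{(CP)}\qquad \inf f_0(x)\quad\text{s.t. } x\in X,\quad g_j(x)\le 0\ \ (j\le m_1),\quad g_j(x)=0\ \ (m_1<j\le m),$$

with feasible set $X_0$. Put $g=(g_1,\dots,g_m)$. Throughout this section we assume:

**(A)** $X\subset R^n$ is closed and semialgebraic, $g$ is semialgebraic and locally Lipschitz on $X$, the functions $g_1,\dots,g_{m_1}$ are bounded below on $X$, and $X_0\ne\emptyset$.

The boundedness requirement is automatic if $X$ is compact or $m_1=0$. Open sets and local minimizers are understood relative to $X$, and $|\cdot|$ is the Euclidean norm.

An *augmenting function* is a lower semicontinuous, level-bounded function $\sigma:R^m\to[0,\infty)$ that vanishes exactly at $0$. These are the finite-valued generalized augmenting functions of [12, 13]. Let

$$K=R_-^{m_1}\times\{0\}\subset R^m,\qquad M(x)=K-g(x).$$

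Thus $M(x)$ is the set of perturbations $u$ with $g(x)+u\in K$. The augmented Lagrangian is

$$l(x,y,r)=f_0(x)+\inf\{r\sigma(u)-\langle y,u\rangle: u\in M(x)\},\qquad x\in X.$$

For $f_0=0$ and $y=0$ it equals $r\theta_\sigma(x)$, where $\theta_\sigma(x)=\min_{u\in M(x)}\sigma(u)$.

**DEFINITION 2.1.** A *trap* is a nonempty closed set $B\subset R^m$ with $0\notin B$ that has the form $B=M(U)=\bigcup_{x\in U}M(x)$ for some open $U\subset X$.

For equality constraints, a trap exists exactly when $g$ maps some nonempty open set of infeasible points onto a closed set.

The *slope* of a function $F$ on a set $Y$ is

$$|\nabla F|(z)=\limsup_{Y\ni z'\to z}\frac{(F(z)-F(z'))^+}{|z-z'|},$$

taken to be $0$ at isolated points. We use three known facts about semialgebraic objects.

**(S1)** Let $G:Y\to R^m$ be continuous and semialgebraic. The sphere $S=R^m\cup\{\infty\}$ has a finite semialgebraic triangulation, with $0$ and $\infty$ as vertices, such that $G$ is a trivial fibration (possibly with empty fibre) over each open simplex in $R^m$. This combines Hardt's theorem with the triangulation theorem ([4], Theorems 9.3.2 and 9.2.1).

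**(S2)** Let $e(z,t)>0$ be semialgebraic on $Z\times(0,\infty)$. For each $z$ there are $c>0$ and a rational $q$ such that $e(z,t)\sim ct^q$ as $t\downarrow0$, and only finitely many exponents $q$ occur as $z$ varies ([11], Section 5).

**(S3)** Let $F$ be continuous and semialgebraic on a closed set $Y$. There is a finite set $V\subset R$ such that, for every $\rho>0$, some $a>0$ and $\vartheta\in[0,1)$ satisfy

$$|\nabla F|(z)\ge a\,\mathrm{dist}(F(z),V)^{\vartheta}\qquad\text{if } z\in Y,\ |z|\le\rho,\ F(z)\notin V. \tag{1}$$

This follows by compactness from the nonsmooth Sard theorem [6] and the nonsmooth Łojasiewicz inequality ([5], Theorem 3.1), because the slope is at least the least norm of a limiting subgradient.

The next lemma contains the main construction.

**LEMMA 2.1.** *Let $Y$ be a closed semialgebraic set and $G:Y\to R^m$ a continuous semialgebraic map. Suppose that every nonempty closed set of the form $G(W)$, with $W$ open in $Y$, contains $0$. Then there is a continuous semialgebraic augmenting function $\sigma_0$ such that all local minimizers of $\sigma_0\circ G$ lie in $G^{-1}(0)$.*

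*Proof.* Identify $S$ with the simplicial complex in (S1), realized so that its vertices are the unit coordinate vectors of a Euclidean space with norm $\|\cdot\|$. The coordinates $p_i$ of $p\in S$ are then barycentric coordinates.

Consider continuous semialgebraic functions $w:S\to[0,\infty)$ with $w(\infty)=0$. Say that $w$ *ascends at* $p\in R^m$ if no point of $G^{-1}(p)$ is a local maximizer of $w\circ G$. By triviality, this holds whenever $w$ takes values larger than $w(p)$ arbitrarily near $p$ in the open simplex containing $p$.

Call $w$ *admissible* if $0$ is its only global maximizer and $w$ ascends at every $p\neq0$ with $w(p)>0$. A maximum of finitely many admissible functions is admissible. It suffices to find an admissible $w$ that is positive on $R^m$, for then we can take $\sigma_0=1/w-1/w(0)$.

*Step 1: gluing.* Let $w$ be admissible. Suppose that $h$ ascends at every point of $\{h>0\}$ outside a finite set $E\subset\{w>0\}$. Choose $\delta>0$ with $\delta h<w$ on $E$ and $\delta\max h<w(0)$. Then $\max\{w,\delta h\}$ is admissible. Indeed, at any $p\ne0$ where this maximum is positive, it is attained by a function that ascends at $p$.

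*Step 2: spreading over a star.* For $v\in R^m$ put

$$\pi_v(p)=\min\{p_i/v_i: v_i>0\}.$$

The set $\mathrm{st}(v)=\{\pi_v>0\}$ is the open star of the open simplex containing $v$, and it does not contain $\infty$. Also $\pi_v(p)<1$ for $p\neq v$. If $p\in\mathrm{st}(v)$ and $0\le t<1$, then $(1-t)p+tv$ lies in the same open simplex as $p$, and

$$\pi_v((1-t)p+tv)=\pi_v(p)+t(1-\pi_v(p)). \tag{2}$$

Hence $\pi_v$ ascends on $\mathrm{st}(v)\setminus\{v\}$. In particular, $\pi_0$ is admissible.

Let $\Omega$ be the union of the sets $\{w>0\}$ over all admissible $w$. If $v\in\Omega$, Step 1 with $h=\pi_v$ gives an admissible function that is positive on $\mathrm{st}(v)$. Thus $\Omega$ is an open union of open simplices. As there are finitely many simplices, $\Omega=\{w>0\}$ for one admissible $w$. It remains to show that $\Omega=R^m$.

*Step 3: crossing the boundary.* We claim that no $u\in R^m\setminus\Omega$ satisfies

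$$G^{-1}(u)\subset \mathrm{cl}\,G^{-1}(\Omega). \tag{3}$$

Suppose that $u$ does. Let $E$ consist of one point from each open simplex in $\Omega$, and put $\pi=\max_{v\in E}\pi_v$. Then $\{\pi>0\}=\Omega$. For $z\in G^{-1}(u)$ and $t>0$, consider

$$\max_{z'\in Y,\,|z'-z|\le t}\pi(G(z'))\qquad\text{and}\qquad t+\max_{z'\in Y,\,|z'-z|\le t}\|G(z')-u\|.$$

The first quantity is positive by (3), and the second tends to $0$ with $t$. By (S2) there is an integer $N\ge 1$, independent of $z$, such that they are respectively at least $t^N$ and at most $t^{1/N}$ for small $t$ (depending on $z$). With $q=N^2+1$, it follows that

$$\text{every } z\in G^{-1}(u) \text{ is a limit of points } z' \text{ with } \pi(G(z'))>\|G(z')-u\|^q. \tag{4}$$

Choose $\varepsilon>0$ so small that $q\varepsilon^{q-1}<1/4$, the set $D=\{p\in S:\|p-u\|\le\varepsilon\}$ lies in $\mathrm{st}(u)$, and $\pi\le1/2$ on $D$. Put

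$$h(p)=\pi(p)+(\varepsilon^q-\|p-u\|^q)^+.$$

We check that $h$ ascends at each $p\notin E$ with $h(p)>0$.

* Let $p\in\Omega$. Move toward a point $v\in E$ with $\pi(p)=\pi_v(p)$. By (2), $\pi$ increases by at least $t(1-\pi(p))>0$. If $p\notin D$, the second term of $h$ vanishes near $p$. If $p\in D$, it changes by at most $\sqrt2\,t/4<t(1-\pi(p))$.
* Let $p\notin\Omega$ and $p\ne u$. Then $p\in\mathrm{st}(u)$ and $\pi(p)=0$. Moving toward $u$ strictly increases the second term and cannot decrease the first.
* At $p=u$, the assertion is (4).

Step 1 now gives an admissible function that is positive at $u$. This contradicts $u\notin\Omega$ and proves the claim.

By the claim, the open set $W=Y\setminus\mathrm{cl}\,G^{-1}(\Omega)$ satisfies $G(W)=R^m\setminus\Omega$. This set is closed and misses $0$, so it is empty. □

Absence of local minimizers need not survive the addition of an objective function. The following rescaling makes it stable.

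**LEMMA 2.2.** *Under the hypotheses of Lemma 2.1, there is a continuous semialgebraic augmenting function $\sigma$ such that $\sigma(u)\ge c|u|$ for some $c>0$ and all $u$, and the slope of $\sigma\circ G$ is bounded away from zero on every bounded subset of $Y\setminus G^{-1}(0)$.*

*Proof.* Apply (S3) to $F=\sigma_0\circ G$. We may assume that $0\in V\subset[0,\infty)$. The function

$$e(\rho,t)=\inf\big(\{1\}\cup\{|\nabla F|(z):|z|\le\rho,\ \mathrm{dist}(F(z),V)=t\}\big)$$

is positive and semialgebraic. By (1), its finitely many exponents in (S2) are all less than $1$. Hence (1) holds with one $\vartheta<1$ for all $\rho$, the constant $a$ still depending on $\rho$.

For a large integer $N$, put $\sigma=\varphi\circ\sigma_0$, where

$$\varphi(t)=t^N+\sum_{v\in V}\big(v^{1/N}+\mathrm{sgn}(t-v)\,|t-v|^{1/N}\big),\qquad t\ge0.$$

The function $\varphi$ is continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(t)\ge t^N+t^{1/N}$. By (S2), if $N$ is large, then $\sigma_0(u)\ge|u|^N$ for small $|u|$ and $\sigma_0(u)\ge|u|^{1/N}$ for large $|u|$. This gives $\sigma\ge c|\cdot|$.

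If $|z|\le\rho$ and $F(z)\notin V$, then

$$|\nabla(\varphi\circ F)|(z)=\varphi'(F(z))\,|\nabla F|(z)\ge \frac aN\,\mathrm{dist}(F(z),V)^{\vartheta+1/N-1}.$$

For $N\ge1/(1-\vartheta)$ the exponent is nonpositive, so the right side is bounded away from zero.

If $0<F(z)\in V$, then $z$ is not a local minimizer of $F$, so

$$\gamma(z,t)=F(z)-\min\{F(z'):z'\in Y,\ |z'-z|\le t\}>0.$$

By (S2), one $N$ gives $\gamma(z,t)\ge t^N$ for all such $z$ and all small $t$ (depending on $z$). Then $\varphi\circ F$ drops by at least $\gamma(z,t)^{1/N}\ge t$ within distance $t$ of $z$. Its slope at $z$ is therefore at least $1$. □

**THEOREM 2.1.** *Under* (A), *the following statements are equivalent.*

(a) *There is no trap.*

(b) *For some augmenting function $\sigma$, every local minimizer of $\theta_\sigma$ is feasible.*

(c) *Some augmenting function has the following property for every locally Lipschitz $f_0$. If $r_k\to\infty$, $y^k/r_k\to0$ and $x^k$ is a local minimizer of $l(\cdot,y^k,r_k)$, then every limit point of $\{x^k\}$ is feasible.*

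(d) *Some continuous semialgebraic augmenting function has the following property. For every locally Lipschitz $f_0$ and every $\rho>0$ there is $\bar r$ such that, whenever $r\ge\bar r(1+|y|)$, $x\in X$ and $|x|\le\rho$:*

* (i) *if $x$ is infeasible, the slope of $l(\cdot,y,r)$ at $x$ is at least $1$;*
* (ii) *$x$ is a local minimizer of $l(\cdot,y,r)$ if and only if it is a local minimizer of* (CP).

*Proof.* Since $X_0$ is closed, (d) implies (c). Taking $f_0=0$, $y^k=0$ and a constant sequence $x^k$ shows that (c) implies (b).

(b) ⇒ (a). Let $B=M(U)$ be a trap. Any augmenting function attains its minimum over $B$, say at $b\in M(x)$ with $x\in U$. Then $x$ is infeasible and minimizes $\theta_\sigma$ over $U$.

(a) ⇒ (d). Let $Y=X\times K$ and $G(x,s)=s-g(x)$. To verify the hypothesis of Lemma 2.1, let $B=G(W)$ be nonempty and closed, with $W$ open in $Y$. We show that $B=M(U)$ for the open set $U=\{x:(x,0)\in W\}$. Then (a) gives $0\in B$.

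For $b\in B$ and $s\in K$, the set $\{t\ge0:b+ts\in B\}$ is closed and contains a right neighbourhood of each of its points. Hence $B+K\subset B$, and so $M(U)\subset B$.

Conversely, let $b\in B$. The set $B\cap(b-K)$ is compact because $g_1,\dots,g_{m_1}$ are bounded below. Let $b'=G(x,s)$, with $(x,s)\in W$, maximize the sum of the coordinates on this set. If $s\ne0$, replacing $s$ by $(1-t)s$ for small $t>0$ increases the sum. So $s=0$, $x\in U$ and $b\in b'+K=M(x)$.

Now take $\sigma$ and $c$ from Lemma 2.2. If $r\ge2|y|/c$, then

$$\tfrac r2\sigma(u)\le r\sigma(u)-\langle y,u\rangle\le\tfrac{3r}2\sigma(u). \tag{5}$$

Consequently $l=f_0$ on $X_0$, and

$$l(x,y,r)=\min_{s\in K}\Phi(x,s),\qquad \Phi=f_0-\langle y,G\rangle+r\,\sigma\circ G .$$

Every minimizing $s$ satisfies $\sigma(G(x,s))\le3\sigma(-g(x))$. For $|x|\le\rho+1$, the minimizing pairs $(x,s)$ therefore lie in a bounded set $Y_1$ independent of $y$ and $r$. Let $a>0$ bound the slope of $\sigma\circ G$ from below at all points of $Y\setminus G^{-1}(0)$ within distance $1$ of $Y_1$.

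Let $x$ be infeasible, $|x|\le\rho$, and let $z=(x,s)$ be a minimizing pair. Then $|\nabla\Phi|(z)\ge ra-L(1+|y|)$, where $L$ depends only on Lipschitz constants of $f_0$ and $G$ near $Y_1$. For large $\bar r$ this exceeds $1$. Hence there are $z_i=(x_i,s_i)\to z$ with

$$l(x,y,r)-l(x_i,y,r)\ge\Phi(z)-\Phi(z_i)\ge|z_i-z|>0.$$

In particular $x_i\ne x$, and (i) follows. Since $l=f_0$ on $X_0$, the "only if" part of (ii) follows too.

For the converse we use the standard passage from slopes to error bounds and exactness (cf. [3, 10]). Let $z=(x,s)\in Y_1$. Ekeland's principle gives $z'\in Y$ with $|z'-z|\le2\sigma(G(z))/a$ at which the slope of $\sigma\circ G$ is at most $a/2$. If $\sigma(G(z))\le a/2$, this forces $G(z')=0$. As $Y_1$ is bounded, there is a constant $C$ with

$$\mathrm{dist}(x,X_0)\le C\sigma(G(x,s))\qquad\text{on } Y_1.$$

Let $\bar x$ be a local minimizer of (CP) with $|\bar x|\le\rho$. For $x$ near $\bar x$, let $x'$ be a point of $X_0$ nearest to $x$; it is also near $\bar x$. By (5),

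$$l(x,y,r)\ge f_0(x)+\frac{r}{2C}|x-x'|\ge f_0(x')\ge f_0(\bar x)=l(\bar x,y,r),$$

provided that $\bar r/(2C)$ exceeds the Lipschitz constant of $f_0$ on $\{x\in X:|x|\le\rho+1\}$. □

**COROLLARY 2.1.** *Let $X=\mathbb C^n$, and let the constraints be the real and imaginary parts of a solvable system of complex polynomial equations. Then statements* (a)–(d) *hold.*

*Proof.* View $G=-g$ as a complex polynomial map. The Zariski closure $Z$ of its image is irreducible. By generic smoothness, $G$ is a submersion over some nonempty smooth Zariski open set $D\subset Z$. In the usual topology, $D$ is connected and $G^{-1}(D)$ is open and dense.

Let $B=G(U)$ be closed, with $U$ open and nonempty. Then $B\cap D=G(U\cap G^{-1}(D))$ is nonempty, open and closed in $D$. Hence $D\subset B$, so the closed set $G^{-1}(B)$ is all of $\mathbb C^n$. Thus $0\in B$. □

*Remark 2.1.* The quadratic augmenting function does not suffice in Corollary 2.1. For the system $z(z-1)=0$, $z/3=0$, the squared residual $|z|^2(|z-1|^2+1/9)$ has a local minimizer at $z=5/6$.

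**EXAMPLE 2.1** (No augmenting function works). The system

$$x_1^2-4=0,\qquad x_2^2-4=0,\qquad (x_1+x_2-1)^2-9=0$$

has the unique solution $(2,2)$ in $X=R^2$. Let $U=\{x:\min(x_1,x_2)<1\}$. Its boundary consists of the points $(1,t)$ and $(t,1)$ with $t\ge1$. These have the same residuals as the points $(1,-t)$ and $(-t,1)$ of $U$. Hence $g(U)=g(\mathrm{cl}\,U)$, which is closed because $g$ is proper. So $\theta_\sigma$ has an infeasible local minimizer for every augmenting function $\sigma$.

**EXAMPLE 2.2** (Non-Lipschitz functions are needed). The constraint $x^3+1=0$ on $R$ has no trap, since $g$ is a homeomorphism. Take $f_0(x)=x^2$. If $\sigma$ is locally Lipschitz, then $l(x,y,r)-l(0,y,r)=x^2+O(|x|^3)$. The infeasible point $0$ is then a local minimizer for all $y$ and $r$.

## 3. Feasibility of Limits of Second-Order Points

In this section we assume:

**(B)** $X=R^n$, $m_1=0$, $g$ is polynomial, $|g(x)|\to\infty$ as $|x|\to\infty$, and $X_0\neq\emptyset$.

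Put $G=-g$, so that $l=f_0-\langle y,G\rangle+r\,\sigma\circ G$. A *second-order point* of a $C^2$ function is a point where the gradient vanishes and the Hessian is positive semidefinite.

### 3.1. A CRITERION FOR SMOOTH AUGMENTING FUNCTIONS

For $v\in R^m$ let

$$\Sigma(v)=\{G(x): x\text{ is a second-order point of }|G(\cdot)-v|^2\}.$$

This set is closed because $G$ is proper. Up to an additive constant, $\frac12|G-v|^2$ is the proximal Lagrangian $l(\cdot,v,1)$ obtained from $f_0=0$ and $\sigma=\frac12|\cdot|^2$.

**DEFINITION 3.1.** A *second-order trap* is a nonempty closed set $B\subset R^m$ with $0\notin B$ such that, for every $v\in R^m$, some point of $B$ nearest to $v$ belongs to $\Sigma(v)$.

Every trap is a second-order trap. The set $\{-1\}$ in Example 2.2 shows that the converse fails.

The definition tests $B$ only against squared distances. The next lemma shows that all $C^2$ functions are then trapped. Its use of linear perturbations and Alexandrov's theorem is borrowed from the theory of viscosity solutions [7].

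**LEMMA 3.1.** *Let $B$ be a second-order trap, $\phi\in C^2(R^m)$, and $\bar b$ a local minimizer of $\phi$ on $B$. Then $G^{-1}(\bar b)$ contains a second-order point of $\phi\circ G$.*

*Proof.* Adding $|u-\bar b|^4$ to $\phi$ does not affect the conclusion. So assume that $\bar b$ is the unique minimizer of $\phi$ on a compact neighbourhood $B'$ of $\bar b$ in $B$. The function

$$\omega(a)=\max_{u\in B'}\{\langle a,u\rangle-\phi(u)\}$$

is finite and convex. Where it is differentiable, the maximizer is unique and equals $b(a)=\nabla\omega(a)$. By Alexandrov's theorem ([18], Theorem 13.51), at almost every $a$ the map $b$ is differentiable relative to its domain, with derivative $P\succeq0$. Also $b(a)\to\bar b$ as $a\to0$. Put $\xi(a)=\nabla\phi(b(a))-a$.

For small $a$, the point $b=b(a)$ locally minimizes $\phi-\langle a,\cdot\rangle$ on $B$. Hence $\xi=\xi(a)$ satisfies $\langle\xi,u-b\rangle\ge-C|u-b|^2$ for some $C$ and all $u\in B$. For $\kappa>2C$, $b$ is therefore the unique point of $B$ nearest to $b-\xi/\kappa$. Definition 3.1 gives a point $x$ such that, with $J=DG(x)$,

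$$G(x)=b,\qquad J^T\xi=0,\qquad \sum_j\xi_j\nabla^2G_j(x)+\kappa J^TJ\succeq0\quad\text{for some }\kappa>0. \tag{6}$$

The pairs $(b,\xi)$ for which (6) has a solution form a semialgebraic set. By semialgebraic choice and cell decomposition [11], this set is a finite union of disjoint $C^1$ manifolds, on each of which a solution $x$ can be selected as a $C^1$ function of $(b,\xi)$. Let $x(a)$ be the solution selected for $(b(a),\xi(a))$.

Group the parameters $a$ into finitely many measurable sets according to the manifold containing $(b(a),\xi(a))$. Almost every small $a$ is a density point of its set and a point of differentiability of $b$. Fix such an $a$. Relative to its set, $x(\cdot)$ has a derivative $Q$ at $a$. Let $H$ be the Hessian of $\phi\circ G-\langle a,G\rangle$ at $x(a)$. Relative derivatives are unique at density points, so differentiating the two equations in (6) gives

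$$JQ=P,\qquad HQ=J^T.$$

Since $H=J^T\nabla^2\phi(b)J+\sum_j\xi_j\nabla^2G_j(x)$, we have $H+\kappa J^TJ\succeq0$ after enlarging $\kappa$. Given $d\in R^n$, put

$$s=(P+I/\kappa)^{-1}Jd,\qquad e=d-Qs.$$

Then $Je=s/\kappa$, and

$$d^THd=e^THe+2s^TJe+s^TPs\ge-\frac{|s|^2}{\kappa}+\frac{2|s|^2}{\kappa}+s^TPs\ge0 .$$

Thus $x(a)$ is a second-order point of $\phi\circ G-\langle a,G\rangle$. Let $a\to0$ through such parameters. By properness, $x(a)$ has a limit point, and this point has the required properties. □

**LEMMA 3.2.** *If there is no second-order trap, there are closed balls $D_0,D_1,\dots$, with centres $v_i$ and radii $R_i>0$, whose interiors cover $R^m$, such that $v_0=0$, $\Sigma(0)\cap D_0=\{0\}$ and*

$$\Sigma(v_i)\cap D_i\subset\bigcup_{j<i}\mathrm{int}\,D_j\qquad(i\ge1). \tag{7}$$

*Proof.* The polynomial $|G|^2$ has finitely many critical values, so a small ball about $0$ serves as $D_0$. Call a finite sequence of balls a *chain* if it starts with $D_0$ and satisfies (7). A concatenation of chains is a chain. Let $\Omega$ be the union of the interiors of all balls that occur in chains.

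Suppose that $B=R^m\setminus\Omega$ is nonempty. It is not a second-order trap, so for some $v$ the closed set $\Sigma(v)$ contains no point of $B$ nearest to $v$. Let $D$ be a closed ball about $v$ with radius slightly larger than $\mathrm{dist}(v,B)$. Then $\Sigma(v)\cap D$ is a compact subset of $\Omega$, so it is covered by the interiors of the balls of finitely many chains. Concatenating these chains and appending $D$ gives a chain. But $\mathrm{int}\,D$ meets $B$, a contradiction.

So $\Omega=R^m$. Countably many chains then suffice to cover $R^m$, and we concatenate them. □

We join these balls by a regularized maximum, a standard device in the theory of plurisubharmonic functions ([8], Chapter I).

**LEMMA 3.3.** *If there is no second-order trap, there is a $C^\infty$ augmenting function $\sigma$, equal to $\frac12|u|^2$ near $0$, such that every second-order point of $\sigma\circ G$ is feasible.*

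*Proof.* Call $w\in C^\infty(R^m)$ *good* if $w\to-\infty$ at infinity and $-w\circ G$ has no infeasible second-order point $x$ with $w(G(x))\ge0$. The function $w_0(u)=R_0^2-|u|^2$ is good. Put $c_i=2^{-i}R_0^2$. We construct good functions $w_i\ge w_{i-1}$, with $w_i>0$ on $\mathrm{int}\,D_i$, such that

$$\text{for each } u,\quad w_i(u)=w_{i-1}(u)\ \text{ or }\ w_i(u)<c_i. \tag{8}$$

Let $w=w_{i-1}$. By (7), $w>0$ on the compact set $\Sigma(v_i)\cap D_i$. Put

$$h(u)=\delta(R_i^2-|u-v_i|^2)+\varepsilon .$$

Choosing first $\delta>0$ and then $\varepsilon>0$ small, we obtain $h<c_i/2$ everywhere and

$$h<w\quad\text{on }\Sigma(v_i)\cap\{h\ge0\}. \tag{9}$$

Write $\alpha=w\circ G$ and $\beta=h\circ G$. By Sard's theorem, $\varepsilon$ can also be chosen so that

$$\alpha(x)=\beta(x)\ \Longrightarrow\ \nabla\alpha(x)\ne\nabla\beta(x). \tag{10}$$

Fix $\chi\in C^\infty(R)$ with $\chi(t)=t^+$ for $|t|\ge1$ and $\chi''>0$ on $(-1,1)$. For $0<\eta<c_i/4$ let

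$$w^\eta=w+\eta\,\chi\big((h-w)/\eta\big).$$

Then $\max\{w,h\}\le w^\eta\le\max\{w,h\}+\eta$. Where $h\le w-\eta$ we have $w^\eta=w$, and elsewhere $w^\eta\le h+2\eta<c_i$. So we can take $w_i=w^\eta$ once we know that $w^\eta$ is good for small $\eta$.

Suppose it is not. Along a sequence $\eta\downarrow0$ there are infeasible points $x_\eta$ with $w^\eta(G(x_\eta))\ge0$ at which

$$(1-\lambda)\nabla\alpha+\lambda\nabla\beta=0,$$

$$(1-\lambda)\nabla^2\alpha+\lambda\nabla^2\beta+\eta^{-1}\chi''(t)(\nabla\beta-\nabla\alpha)(\nabla\beta-\nabla\alpha)^T\preceq0. \tag{11}$$

Here $t=(\beta-\alpha)/\eta$ and $\lambda=\chi'(t)\in[0,1]$. By properness we may assume that $x_\eta\to x$ and $\lambda\to\bar\lambda$. Then $\max\{\alpha(x),\beta(x)\}\ge0$. Moreover $G(x)\neq0$, because $w^\eta$ agrees with the good function $w$ on the neighbourhood $\{w>c_i\}$ of $0$. The last term in (11) is positive semidefinite. There are three cases.

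* If $\bar\lambda=0$, then $\alpha(x)\ge\beta(x)$ and $x$ is a second-order point of $-\alpha$. This contradicts the goodness of $w$.
* If $\bar\lambda=1$, then $\beta(x)\ge\alpha(x)$ and $G(x)\in\Sigma(v_i)$. This contradicts (9).
* If $0<\bar\lambda<1$, then $\alpha(x)=\beta(x)$ and $\eta^{-1}\chi''(t)\to\infty$. Now (11) forces $\nabla\alpha(x)=\nabla\beta(x)$, contradicting (10).

This completes the induction. Every point has a neighbourhood on which some $w_j$ is bounded below by a positive constant. By (8), the sequence $\{w_i\}$ is eventually constant there. Its limit $w_\infty$ is therefore smooth and positive, and $-w_\infty\circ G$ has no infeasible second-order point.

Also $w_\infty\le\max\{w_j,c_{j+1}\}$ for every $j$. Hence $w_\infty\to0$ at infinity, $w_\infty=w_0$ near $0$, and $w_\infty<R_0^2$ except at $0$. Take $\sigma=\zeta\circ w_\infty$, where $\zeta\in C^\infty(0,\infty)$ satisfies $\zeta'<0$, $\zeta(0+)=\infty$ and $\zeta(t)=(R_0^2-t)/2$ for $t\ge c_1$. □

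**THEOREM 3.1.** *Under* (B), *the following statements are equivalent.*

(a) *There is no second-order trap.*

(b) *For some $C^2$ augmenting function $\sigma$, every second-order point of $\sigma\circ G$ is feasible.*

(c) *Some $C^\infty$ augmenting function, equal to $\frac12|u|^2$ near $0$, has the following property for every $f_0\in C^2(R^n)$. If $r_k\to\infty$, $y^k/r_k\to0$ and $x^k$ is a second-order point of $l(\cdot,y^k,r_k)$, then every limit point $\bar x$ of $\{x^k\}$ is feasible.*

*In* (c), *if the gradients $\nabla g_j(\bar x)$ are linearly independent, then $\bar x$ satisfies the first- and second-order necessary conditions of* (CP).

*Proof.* Assume (a) and take $\sigma$ from Lemma 3.3. The functions $l(\cdot,y^k,r_k)/r_k$ converge to $\sigma\circ G$ in $C^2$ on bounded sets. So $\bar x$ is a second-order point of $\sigma\circ G$ and is feasible. This gives (c). Taking $f_0=0$ and $y^k=0$ in (c) gives (b). An augmenting function attains its minimum on every nonempty closed set, so Lemma 3.1 shows that (b) implies (a).

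The last assertion follows as in [13], Theorem 3.3. Put $\mu^k=y^k-r_k\nabla\sigma(G(x^k))$. At $x^k$, the function $f_0+\langle\mu^k,g\rangle$ has zero gradient, and its Hessian is positive semidefinite on $\ker Dg(x^k)$. Along a subsequence converging to $\bar x$, linear independence makes both the multipliers and these kernels converge. □

The next example shows that convex augmenting functions do not suffice.

**EXAMPLE 3.1.** The system

$$x_1-1=0,\qquad x_2^3-3x_1x_2+18x_1^2=0$$

satisfies (B) and has the unique solution $(1,-3)$. Introduce global coordinates $(a,b)$ by $u=(1-a,\,-b-18a^2)$. Then $G$ becomes $(a,b)=(x_1,\,x_2^3-3x_1x_2)$. Its critical values form the boundary of $L=\{b^2\le4a^3\}$, and $u=0$ lies outside $L$.

A convex augmenting function increases strictly along rays from $u=0$. The segment from $u=0$ to the cusp $(a,b)=(0,0)$ meets $L$ at $0<a\le1/81$. So $\sigma$ attains its minimum over $L$ at a point other than the cusp. But $L$ without its cusp is the image of the open set $\{x_2^2<4x_1\}$. Thus *every convex augmenting function* gives $\sigma\circ G$ an infeasible local minimizer.

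Now suppose that $B$ is a second-order trap. Points of $B$ that are nearest to some point outside $B$ are critical values of $G$, and they are dense in the boundary of $B$. This boundary therefore lies in $L$. The complement of $L$ is connected and contains $0\notin B$, so $B\subset L$. Then the coordinate $a$ attains its minimum on $B$. Lemma 3.1 produces a critical point of $x\mapsto x_1$, which is absurd. Hence a smooth nonconvex augmenting function has property (c) of Theorem 3.1.

### 3.2. TWO QUADRATIC EQUATIONS

The proximal Lagrangian can have infeasible local minimizers for two equations of degree at most two, as Remark 2.1 with real $z$ shows. When the equations have a positive definite combination, a different augmenting function always removes them. The computations in Step 1 below are of the kind familiar from trust region subproblems [16].

**THEOREM 3.2.** *Let the constraints be $g_1(x)=g_2(x)=0$ on $R^n$, where $g_1,g_2$ have degree at most two. Suppose that the system is solvable and that some linear combination of $\nabla^2g_1$ and $\nabla^2g_2$ is positive definite. Then statements* (a)–(c) *of Theorem 3.1 hold. For three equations, the analogous assertion is false.*

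*Proof.* Example 2.1 proves the last sentence. For two equations, (B) clearly holds. Suppose that $B$ is a second-order trap. We use only that $B$ is nonempty and closed and satisfies the conclusion of Lemma 3.1. These properties imply $B\subset G(R^n)$, and they are invariant under affine changes of $x$ and $u$. We may therefore assume that

$$G(x)=(|x|^2,q(x)),\qquad q(x)=x^TAx+2c^Tx,$$

with $A$ symmetric. We show that $B=G(R^n)$. This is a contradiction, since $B$ misses the image of the feasible points.

*Step 1.* Fix $\kappa>0$. For $a\in R$ put $\phi_a(t,s)=s+\kappa(t-a)^2$ and $\Phi_a=\phi_a\circ G$. These functions $\Phi_a$ are coercive, locally uniformly in $a$. A second-order point $x$ of $\Phi_a$ satisfies

$$(A-\mu I)x=-c,\qquad A-\mu I+4\kappa xx^T\succeq0,\qquad \mu=2\kappa(a-|x|^2), \tag{12}$$

and, for all $x'$,

$$\Phi_a(x')-\Phi_a(x)=(x'-x)^T(A-\mu I)(x'-x)+\kappa(|x'|^2-|x|^2)^2. \tag{13}$$

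Let $\lambda$ be the least eigenvalue of $A$, with unit eigenvector $e$. If $\mu\le\lambda$, then $x$ is a global minimizer by (13).

If $\mu>\lambda$, then (12) gives $e^Tx\ne0$ and $e^Tc\ne0$. Taking $x'=x-2(e^Tx)e$ in (13) shows that $x$ is not a global minimizer. Furthermore, $e^Tc\ne0$ rules out $\mu=\lambda$ for all $a$ and $x$. It follows that the pairs $(a,x)$ for which $x$ is a second-order point, but not a global minimizer, of $\Phi_a$ form a closed set.

Let $T=\{a:\min_B\phi_a>\min\Phi_a\}$. Both minima are continuous in $a$, so $T$ is open. By Lemma 3.1, $\min_B\phi_a$ is the value of $\Phi_a$ at a second-order point. Coercivity and the closedness just proved then show that $T$ is closed. If $2\kappa a\le\lambda$, then $\mu\le\lambda$ in (12), so $a\notin T$. Hence $T=\emptyset$.

Now take $a=t\ge0$ and let $\kappa\to\infty$. Since $B$ is closed, it contains $(t,\min_{|x|^2=t}q)$. Replacing $q$ by $-q$, we see that it also contains $(t,\max_{|x|^2=t}q)$.

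*Step 2.* Suppose that $(t_0,s_0)\in G(R^n)\setminus B$. By Step 1, $s_0$ lies strictly between the extreme values of $q$ on the sphere $|x|^2=t_0$. In particular, $t_0>0$ and $n\ge2$.

Minimize $\phi_{t_0}$ over $B\cap\{s\ge s_0\}$ and let $\kappa\to\infty$. By Step 1 and coercivity, a subsequence of the minimizers converges to a point $(t_0,s)\in B$, and necessarily $s>s_0$. So these points are eventually local minimizers on $B$. Lemma 3.1 and (12) give, in the limit, a point $x$ on the sphere and a number $\mu$ with

$$q(x)>s_0,\qquad (A-\mu I)x=-c,\qquad A-\mu I\succeq0\ \text{ on }x^\perp .$$

Symmetrically, there are $x'$ on the sphere and $\mu'$ with

$$q(x')<s_0,\qquad (A-\mu' I)x'=-c,\qquad A-\mu' I\preceq0\ \text{ on }x'^\perp .$$

The two linear equations yield $2(q(x)-q(x'))=(\mu-\mu')|x-x'|^2$, so $\mu>\mu'$. If $n\ge3$, a unit vector $z$ orthogonal to $x$ and $x'$ gives $\mu\le z^TAz\le\mu'$, a contradiction.

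If $n=2$, the restriction of $q$ to the circle is a nonconstant trigonometric polynomial $p$ of degree at most two. So $p'$ has at most four zeros, counted with multiplicity. At $x$ we have $p'=0$ and $p''\ge0$. If $p''>0$ there, each arc from $x$ to $x'$ contains a local maximizer with value above $q(x)$. If $p''=0$ there, then $x$ is a multiple zero of $p'$. In that case either $x$ is a global maximizer and has multiplicity at least three, or a global maximizer supplies a further zero.

In all cases $p'$ has at least three zeros, counted with multiplicity, where $p>s_0$. The same argument at $x'$ gives three zeros where $p<s_0$. This is again a contradiction. □

## 4. Conclusions

Under (A), some generalized augmenting function makes all limits of local minimizers feasible exactly when there is no trap. The same function then reproduces the local minimizers of (CP) on every bounded set, for every locally Lipschitz objective and all large penalty parameters. Under (B), some smooth augmenting function makes the feasibility hypothesis in the second-order convergence theorem of [13] unnecessary exactly when there is no second-order trap. The examples show that nonconvex augmenting functions, and in the first setting non-Lipschitz ones, can be indispensable.

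We have not characterized the constraints for which a convex augmenting function suffices. The constructions also use global information about the constraints, and it remains open for which classes they can be carried out efficiently.
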